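# The hardness of recognizing maximal allocations in subset learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial and biological networks often learn by changing only some of their weights. Schlisselberg and Darshan call an allocation of learnable weights *maximal* if it lets an otherwise random student match a random teacher with probability one, and *minimal* if this probability is zero. They give sufficient conditions for both properties by counting learnable weights in rows and columns. We ask how far such conditions can be improved. Minimality can be decided in randomized polynomial time. In contrast, we prove that deciding maximality is NP-hard, already for eight samples, in linear recurrent networks with two time steps and in linear feed-forward networks with two layers. With exactly one learnable weight per label entry, the hardness holds under randomized reductions. The data and the frozen weights are random, so the hard instance is encoded entirely in the positions of the learnable weights. We also construct two allocations with identical row and column counts, of which only one is maximal.

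## 1 Introduction

Learning a skill can depend on changes in a small population of synapses (Hayashi-Takagi et al., 2015). Artificial networks can likewise be trained through a sparse mask fixed in advance (Sung et al., 2021). In both settings, the location of the plastic weights limits what can be learned.

Schlisselberg and Darshan (2025) measure this effect by the *match probability*: the chance that a student whose other weights are random can reproduce a teacher's labels. For linear recurrent networks (LRNNs), their Theorem 3.4 gives conditions under which this probability is zero, and their Theorem 3.5 gives conditions under which it is one. Many allocations satisfy neither, and these are studied there by heuristics and simulation.

Can the classification be completed? Do row and column counts contain enough information? If not, does any efficient test recognize the maximal allocations?

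### 1.1 Our contribution

- We show that recognizing maximal allocations of recurrent connections is NP-hard (Theorem 3.1 and Corollary 3.2). It is hard even to distinguish them from allocations whose match probability is arbitrarily small under some admissible Gaussian distribution.
- We give new sufficient conditions for maximality and for its failure, in terms of orientations of a graph (Theorem 3.4).
- We show, with no complexity assumption, that row and column counts do not determine maximality (Corollary 3.5).
- We prove the same results for linear feed-forward networks (LFFNs) with two learnable layers (Theorem 4.1). With one learnable layer, or one time step, the problem is easy (Proposition 2.3). Both thresholds are therefore sharp.

### 1.2 Related work

**Hardness of training and factorization.** Low-rank approximation with missing data is NP-hard (Gillis and Glineur, 2011), as is matrix factorization with fixed supports (Le et al., 2023). Training a network of given architecture is $\exists\mathbb R$-complete (Abrahamsen et al., 2021). These reductions choose the data, and absent connections have weight zero. Bürgisser and Cucker (2009) prove completeness results for "almost all" statements, where the input is an arbitrary algebraic circuit. Our reduction chooses no coefficients: the network is dense, and its frozen weights, samples and labels are all generic. We know of no earlier hardness result in this setting.

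**Real solutions of generic systems.** Subag (2023) proves that large isotropic Gaussian polynomial systems have real solutions with high probability. The closest analogue of our question is in matrix completion. There the generic complex rank of a pattern is computed by a randomized Jacobian test (Király et al., 2015), while Bernstein et al. (2020) point to quantifier elimination as the general method for typical real ranks. We prove a complexity gap of this kind for allocations.

**Techniques.** Orienting a graph with edge weights 1 and 2 under capacity constraints is NP-hard (Ebenlendr et al., 2008), and our Boolean gadgets are a solution-preserving variant of that result. Counts of orientations appear as Bézout numbers in Bartzos et al. (2020). Soprunova and Sottile (2006) control the number of real solutions of a system by distributing conjugate roots among real polynomials. We combine these ideas with the isolation theorem of Valiant and Vazirani (1986). The main new step is to realize them in a network in a way that survives perturbation of every frozen weight.

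## 2 Settings and definitions

We use the notation of Schlisselberg and Darshan (2025). A model $M_W$ maps a matrix $X$ of $m$ samples to labels $Y\in\mathbb R^{d\times m}$. The LRNN and the LFFN are
$$Y=D\sum_{t=1}^{T}W^{T-t+1}BX_t\qquad\text{and}\qquad Y=W_L\cdots W_1X .$$
In the LRNN, $W\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times b}$, $D\in\mathbb R^{d\times n}$, and $X$ stacks the matrices $X_t\in\mathbb R^{b\times m}$. In the LFFN, $X\in\mathbb R^{q\times m}$.

**Definition 2.1.** An *allocation* $\mathcal A$ is a set of $r$ learnable weight positions. An *instance* is a triple $(\hat W,X,Y)$, where $\hat W$ lists the values of the other, frozen, weights. A *match* is a real assignment to the learnable weights with $M_W(X)=Y$. The *match probability* $MP(\mathcal A)$ is the probability that a match exists when $Y=M_{W^*}(X)$ comes from a random teacher $W^*$. The allocation is *maximal* if $MP(\mathcal A)=1$ and *minimal* if $MP(\mathcal A)=0$.

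The main case is $r=dm$, since every smaller allocation is minimal. Algorithms receive an allocation as a list of 0–1 matrices, with $m$ and $T$ in unary.

**Assumptions.** As in the original framework, $m\le Tb$ and $Tb,Td\le n$ for LRNNs. For LFFNs, $m\le q$ and all hidden widths are at least $q$ and $d$. We call a distribution *admissible* if the following are mutually independent:

- the student's frozen weights, each centered normal with positive variance;
- the samples, each drawn from one centered nondegenerate Gaussian distribution;
- the teacher's weights, each normal with positive variance.

The variances need not be equal. Maximality and minimality do not depend on which admissible distribution is used (Lemma A.1), but intermediate values of $MP$ can.

**Definition 2.2.** An allocation is *unreliable* if for every $\varepsilon>0$ some admissible distribution gives $MP(\mathcal A)<\varepsilon$.

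An unreliable allocation is thus not maximal under any admissible distribution.

### 2.1 Warm up: Minimality and a single learnable layer

We begin with the standard Jacobian argument. Let $\mathcal J$ be the $dm\times r$ Jacobian of $M_W(X)$ with respect to the learnable weights.

**Proposition 2.3.** *An allocation is minimal if and only if $\operatorname{rank}\mathcal J<dm$ for all weights and samples. This can be decided in randomized polynomial time. If the output is affine in the learnable weights, every non-minimal allocation is maximal.*

**Proof.** We use Lemma A.1. If the rank is always below $dm$, Sard's theorem shows that the attainable labels form a null set for each $(\hat W,X)$. If the rank is $dm$ somewhere, the map $(W,X)\mapsto(\hat W,X,M_W(X))$ is a submersion there, so its image contains an open set.

The minors of $\mathcal J$ have polynomially bounded degree. By the Schwartz–Zippel lemma, the maximal rank can be found by evaluating $\mathcal J$ at a random integer point. In the affine case $\mathcal J$ depends only on $(\hat W,X)$, and a nonzero minor is nonzero almost everywhere. ∎

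This covers a single learnable layer, the encoder, the decoder, and the recurrent connections when $T=1$.

## 3 Linear RNN model

We now learn the recurrent connections with $T=2$, the first nonlinear case.

**Theorem 3.1.** *Let $T=2$ and $m=8$, and fix $\eta>0$. From a Boolean circuit one can construct, in polynomial time, LRNNs with the following allocations of recurrent connections.*

1. *A non-minimal allocation with $r=dm$. It is maximal if the circuit has an odd number of satisfying assignments, and unreliable if the circuit has none.*
2. *An allocation with $dm\le r\le dm+(dm)^\eta$. It is maximal if the circuit is satisfiable, and unreliable otherwise.*

*These properties persist when the hidden dimension $n$ is increased arbitrarily.*

**Corollary 3.2.** *Deciding maximality is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes maximal from unreliable allocations, even among non-minimal allocations with $r=dm$, $T=2$ and $m=8$.*

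Under this assumption, every efficiently testable condition either misses a maximal allocation or accepts an unreliable one. The proofs for this section are completed in Appendix E.

### 3.1 Allocations from graphs

Let $G=(V,E)$ be a loopless multigraph with degrees $k_v\le4$ and capacities $\delta_v\in\{0,1,2\}$. We call $(G,\delta)$ *tight* if $\sum_v\delta_v=|E|$.

**Definition 3.3.** A *pairing* is a set, possibly empty, of disjoint pairs of parallel edges. An orientation is *valid* for the pairing if paired edges point the same way and each vertex $v$ has in-degree at most $\delta_v$.

**Theorem 3.4.** *Let $T=2$, $m=8$, $d=2(9|E|+|V|)$, $b\ge40(|V|+|E|)$ and $n\ge3b$. There is an allocation $\mathcal A(G,\delta)$ of recurrent connections, computable in polynomial time and of size $r=dm+\sum_v\delta_v-|E|$, with the following properties.*

1. *If some pairing has no valid orientation, the allocation is unreliable.*
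2. *If $(G,\delta)$ is tight and some pairing has a valid orientation, the allocation is not minimal.*
3. *If $(G,\delta)$ is tight and some pairing has an odd number of valid orientations, the allocation is maximal.*
4. *If $\delta'\le\delta$, then $\mathcal A(G,\delta')\subseteq\mathcal A(G,\delta)$, up to relabeling neurons.*

The idea is to find an open set of instances on which matches correspond to valid orientations. Each vertex holds a real polynomial of degree at most $\delta_v$. Each edge carries a number that must be a root at one of its endpoints. Paired edges carry conjugate numbers, so they must choose the same endpoint. If the resulting count is odd, then the generic number of complex solutions is odd, which forces a real solution for almost every instance.

The difficulty is to obtain an *open* set. An arbitrarily small change in a frozen weight can create new matches with very large learnable weights. We exclude these with equations of the form $th=c+\mathrm ih$, where $t\in\mathbb R$ and $h\in\mathbb C^4\cong\mathbb R^8$. The solutions $h=c/(t-\mathrm i)$ are bounded uniformly in $t$, and remain so after perturbation.

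### 3.2 Row and column counts

The smallest cases of the construction give an unconditional obstruction.

**Corollary 3.5.** *There are two allocations in the same LRNN, with $r=dm$ and the same number of learnable weights in every row and every column, such that one has $MP=1$ and the other has $0<MP<1$.*

## 4 Linear multi-layer feed-forward model

Two learnable layers play the role of the two time steps.

**Theorem 4.1.** *For every fixed depth $L\ge2$, Theorems 3.1 and 3.4 and Corollaries 3.2 and 3.5 also hold for LFFNs with $m=8$ and allocations in the last two layers. In Theorem 3.4 the dimensions become $d=9|E|+|V|$ and $q\ge40(|V|+|E|)$. The last hidden layer has any width $n\ge q$, and the other hidden layers have width $q$.*

## 5 Discussion

The two ends of the match probability behave differently. Whether it is zero is decided by linear algebra. Whether it is one is NP-hard as soon as two learnable matrices are multiplied. Further sufficient conditions for maximality can be found, but no efficiently testable list of them is complete unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

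Our results have limitations. The hardness of deciding maximality holds under every admissible distribution, including the usual one with equal variances in each layer. However, making $MP$ arbitrarily small uses unequal variances and a suitable data distribution. Under the usual distribution we prove only $MP<1$ for the negative instances, so the complexity of approximating $MP$ there remains open. We also do not determine whether maximality is coNP-hard, and we do not treat fixed $T\ge3$ or ReLU networks.

# Appendix

## A Preliminaries: Null sets and parity

**Lemma A.1.** *Under an admissible distribution, a set of instances has probability zero if and only if it has Lebesgue measure zero. Consequently, an allocation containing a maximal allocation is maximal.*

**Proof.** In both models the output has the form $DQX$, where $D$ is the last weight matrix and $Q$ depends on the others. For LFFNs, $Q=W_{L-1}\cdots W_1$. For LRNNs, $Q$ has the blocks $W^tB$ for $t=T,\dots,1$.

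The matrix $Q$ is injective for some weights, and hence for almost all weights. For LFFNs this follows from the width assumption. For LRNNs, let $B$ be the inclusion of the first $b$ coordinates and $W$ the cyclic shift by $b$.

Thus the teacher's $Q^*X$ almost surely has rank $m$. Conditionally on $\hat W$, $X$ and $Q^*$, the matrix $Y=D^*Q^*X$ is then a nondegenerate Gaussian. Since $(\hat W,X)$ has a positive density, so does the instance. The last claim follows from Fubini's theorem. ∎

**Lemma A.2.** *Let $r=dm$. If all instances in a nonempty open set have the same odd number of matches, the allocation is maximal.*

**Proof.** Consider $(W,X)\mapsto(\hat W,X,M_W(X))$ as a polynomial map between complex affine spaces of equal dimension. Its image contains a real open set, so it is dominant. For such a map there is an integer $\Delta$ such that every fiber outside a proper algebraic subset has exactly $\Delta$ points (Harris, 1992, Proposition 7.16). The real points of that subset form a null set.

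Over a real instance, non-real solutions come in conjugate pairs. So for almost every instance, the number of matches is congruent to $\Delta$ modulo 2. The hypothesis makes $\Delta$ odd, and almost every instance therefore has a match. ∎

A *template* consists of a set $S$ of frozen positions, a sample matrix $X^\circ$ of rank $m$, and labels $Y^\circ$. Its *base instances* are the triples $(\hat W,X^\circ,Y^\circ)$ in which $\hat W$ is nonzero exactly on $S$.

**Lemma A.3.** *If every base instance of some template has a neighborhood in which no instance has a match, the allocation is unreliable.*

**Proof.** By the proof of Lemma A.1, there are weights $W^\circ$ with $M_{W^\circ}(X^\circ)=Y^\circ$. Draw the frozen weights as independent standard normals, and multiply those outside $S$ by $\sigma>0$. Put
$$X=X^\circ\Xi+\sigma\Gamma,\qquad W^*=W^\circ+\sigma\Gamma',$$
where $\Xi\in\mathbb R^{m\times m}$, $\Gamma$ and $\Gamma'$ have independent standard normal entries. This distribution is admissible.

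Both models act on $X$ by left multiplication. Hence $(\hat W,X,Y)$ has the same matches as $(\hat W,X\Xi^{-1},Y\Xi^{-1})$. As $\sigma\to0$, the latter converges almost surely to a base instance. Dominated convergence gives $MP\to0$. ∎

## B The system of a graph

We first analyze a system of equations that both architectures will realize.

### B.1 Construction

Given $(G,\delta)$, we define a set $J_1$ of *free neurons*, a set $J_0$ of *constant neurons*, and a set $O$ of *outputs*. Each output $o$ has a set of *sources* $N_o\subseteq J_0\cup J_1$ and a second set $K_o\subseteq J_1\setminus N_o$. Each constant neuron is a source of exactly one output.

Every edge $e$ has five free neurons $e0,\dots,e4$. Put $\pi(1)=\pi(3)=0$, $\pi(2)=1$ and $\pi(4)=3$. The outputs are as follows, for $e\in E$, $1\le s\le4$ and $v\in V$.

| Output $o$ | Sources $N_o$ | $K_o$ |
|---|---|---|
| $(e,s,\mathrm{im})$ | four constant neurons | $\{es\}$ |
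| $(e,s,\mathrm{ker})$ | four constant neurons | $\{es,\ e\pi(s)\}$ |
| $e$ | $e0$ | $\{e2,\ e4\}$ |
| $v$ | $e0$ for each edge $e\ni v$, and $8-2k_v+\delta_v$ constant neurons | $\emptyset$ |

The system is
$$\sum_{j\in N_o}w_{oj}h_j=f_o(h),\qquad o\in O. \tag{B.1}$$
Its *unknowns* are the real scalars $w_{oj}$ and the vectors $h=(h_j)_{j\in J_1}$, with $h_j\in\mathbb R^8$. Its *coefficients* are the vectors $h_j\in\mathbb R^8$ for $j\in J_0$ and the real affine maps $f_o:(\mathbb R^8)^{J_1}\to\mathbb R^8$. We have $|O|=9|E|+|V|$, and the number of scalar unknowns is
$$40|E|+33|E|+\sum_v(8-k_v+\delta_v)=8|O|+\sum_v\delta_v-|E|. \tag{B.2}$$

So far no pairing has been used. We now fix one and choose special coefficients. These choices serve only in the analysis.

Choose distinct nonzero numbers $\lambda_e\in\mathbb C$, real for unpaired edges and conjugate for the two edges of each pair. Choose unit complex numbers $\mu_v$ such that
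$$(\mu_u/\mu_v)^2\notin\mathbb R\quad(u\ne v),\qquad \mu_v\prod_{e'\in F}(\lambda_e-\lambda_{e'})\notin\mathbb R\quad(e\in E,\ F\subseteq E\setminus\{e\}). \tag{B.3}$$
When the $\mu_v$ are chosen one at a time, this excludes finitely many values of each.

Identify $\mathbb R^8$ with $\mathbb C^4$. We assign a vector $c_o$ to each output and a vector $a_j$ to each constant neuron.

*Edge outputs.* Put $c_e=(1,\lambda_e,\lambda_e^2,\lambda_e^3)$. Any four or fewer of these vectors are linearly independent over $\mathbb C$.

*Auxiliary outputs.* For each $e$, choose complex-linear coordinates $(x,x')\in\mathbb C^2\oplus\mathbb C^2$ in which $c_e$ lies in the first summand. In these coordinates define
$$\begin{aligned}P_{e1}(x,x')&=(x,(\mathrm i-1)x),&P_{e2}(x,x')&=(x+x',0),\\ P_{e3}(x,x')&=((\mathrm i-1)x',x'),&P_{e4}(x,x')&=(0,x+x').\end{aligned}$$
These are projections of real rank four, and
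$$P_{e2}P_{e1}(x,x')=(\mathrm ix,0),\qquad P_{e4}P_{e3}(x,x')=(0,\mathrm ix'). \tag{B.4}$$
The vectors $a_j$ of the sources of $(e,s,\mathrm{im})$ form a real basis of $\operatorname{im}P_{es}$. Those of $(e,s,\mathrm{ker})$ form a real basis of $\ker P_{es}$. For these outputs, $c_o=0$.

*Vertex outputs.* Put $c_v=\mu_v\sum_{e\ni v}\lambda_e^{\delta_v}c_e$. The first $\delta_v$ constant sources of $v$ receive the vectors
$$-\mu_v\sum_{e\ni v}\lambda_e^{\delta_v-s}c_e,\qquad 1\le s\le\delta_v.$$
The other $8-2k_v$ receive a real basis of a complement of $\bigoplus_{e\ni v}\mathbb Cc_e$.

By *base coefficients* we mean any coefficients of the form
$$h_j=\gamma_ja_j\quad(j\in J_0),\qquad f_o(h)=\gamma_oc_o+\sum_{j\in K_o}\gamma_{oj}h_j,$$
where all the $\gamma$'s are nonzero real numbers.

### B.2 Counting real solutions

**Lemma B.1.** *Let $\nu$ be the number of valid orientations. Suppose that $\nu=0$ or that $(G,\delta)$ is tight. Then every choice of base coefficients has a neighborhood, in the space of all coefficients, on which (B.1) has exactly $\nu$ real solutions.*

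**Proof.** Fix base coefficients. We shrink their neighborhood finitely many times.

**Step 1: eliminating the auxiliary neurons.** Write $h_e=h_{e0}$ and $h_E=(h_e)_{e\in E}$. The auxiliary outputs have only constant sources. Given $h_E$, their equations therefore form a linear system of $64|E|$ equations in $64|E|$ unknowns, namely their weights and the vectors $h_{e1},\dots,h_{e4}$.

At the base coefficients, the two equations for $(e,s)$ say that
$$h_{es}\in\operatorname{im}P_{es},\qquad \gamma h_{es}+\gamma'h_{e\pi(s)}\in\ker P_{es},$$
with $\gamma,\gamma'\ne0$, and they determine the weights uniquely. These conditions are equivalent to $h_{es}=-(\gamma'/\gamma)P_{es}h_{e\pi(s)}$. So the linear system is invertible at the base coefficients, and hence near them.

Substitute its solution into the other equations, and write $t_e=w_{e,e0}$. What remains is
$$t_eh_e=\tilde f_e(h_E),\qquad \sum_{e\ni v}w_{v,e0}h_e+\sum_{j\in N_v\cap J_0}w_{vj}h_j=\tilde f_v(h_E), \tag{B.5}$$
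where the affine maps $\tilde f_e,\tilde f_v$ depend smoothly on the coefficients. By (B.4), at the base coefficients we have $\tilde f_v=\gamma_vc_v$ and
$$\tilde f_e=\gamma_ec_e+\mathrm i\operatorname{diag}(\rho_e,\rho'_e)h_e .$$
Here $\rho_e,\rho_e'$ are nonzero reals acting on the two summands chosen for $e$.

Replace $h_e$ by $(\gamma_e/\rho_e)h_e$ and $t_e$ by $\rho_et_e$. Rescale the equations, the constant vectors and the other weights by fixed nonzero factors. This does not change the number of solutions. We may therefore assume that at the base coefficients $\gamma_e=\gamma_v=\rho_e=1$, $\rho'_e\neq0$, and $h_j=a_j$ for $j\in J_0$.

**Step 2: passing to a compact domain.** Substitute
$$t_e=\cot\theta_e,\qquad h_e=g_e\sin\theta_e,\qquad \xi_{ve}=w_{v,e0}\sin\theta_e,\qquad 0<\theta_e<\pi .$$
The edge equations become a square linear system in $g=(g_e)_{e\in E}$:
$$g_e\cos\theta_e=\tilde f_e\big((g_{e'}\sin\theta_{e'})_{e'\in E}\big).$$
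This system makes sense for every $\theta\in\mathbb R^E$. At the base coefficients its matrix is block diagonal. The blocks are multiplication by $\cos\theta_e-\mathrm i\sin\theta_e$ and by $\cos\theta_e-\mathrm i\rho_e'\sin\theta_e$, and these numbers never vanish.

By periodicity and compactness, the matrix is invertible for all $\theta$ throughout one neighborhood of the base coefficients. Thus $g$ and $h_E$ are smooth functions of $\theta$ and the coefficients. At the base coefficients,
$$g_e(\theta)=\exp(\mathrm i\theta_e)\,c_e .$$

Homogenize the vertex equations with a new variable $z_v$:
$$\Psi_v:=\sum_{e\ni v}\xi_{ve}g_e(\theta)+\sum_{j\in N_v\cap J_0}w_{vj}h_j-z_v\tilde f_v(h_E(\theta))=0 .$$
Let the vector $\big(z_v,(\xi_{ve})_e,(w_{vj})_j\big)$ range over the closed unit hemisphere $z_v\ge0$. Let $\mathcal K$ be the product of these hemispheres with $[0,\pi]^E$. Then $\mathcal K$ is compact. The solutions of (B.1) correspond bijectively to the *interior* zeros of $\Psi=(\Psi_v)_v$, meaning those with all $z_v>0$ and all $0<\theta_e<\pi$.

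**Step 3: the zeros at the base coefficients.** We determine all zeros in $\mathcal K$, including possible zeros on its boundary. Let $w_{v1},\dots,w_{v\delta_v}$ be the weights of the first $\delta_v$ constant sources of $v$, and define the real polynomial
$$p_v(x)=z_vx^{\delta_v}+\sum_{s=1}^{\delta_v}w_{vs}x^{\delta_v-s}.$$
The vectors $c_e$ with $e\ni v$ are independent over $\mathbb C$. So $\Psi_v=0$ holds exactly when the weights of the complementary basis vanish and
$$\xi_{ve}\exp(\mathrm i\theta_e)=\mu_vp_v(\lambda_e)\qquad\text{for all }e\ni v. \tag{B.6}$$
In particular $p_v\not\equiv0$, since otherwise every coordinate of a unit vector would vanish.

We use the following observation twice.

$(*)$ *Let $u\ne v$, and let $p,\tilde p$ be real polynomials. If $\mu_up(\lambda)$ and $\mu_v\tilde p(\lambda)$ are linearly dependent over $\mathbb R$ for both $\lambda=\lambda_e$ and $\lambda=\overline{\lambda_e}$, then $p(\lambda_e)\tilde p(\lambda_e)=0$.*

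To prove it, suppose otherwise and put $\zeta=p(\lambda_e)/\tilde p(\lambda_e)\neq0$. Both $(\mu_u/\mu_v)\zeta$ and $(\mu_u/\mu_v)\bar\zeta$ are real. Their product shows that $(\mu_u/\mu_v)^2$ is real, contrary to (B.3).

Let $e$ join $u$ and $v$. Apply (B.6) to $e$, and to its partner if it is paired. By $(*)$, we get $p_u(\lambda_e)p_v(\lambda_e)=0$. Direct $e$ toward an endpoint whose polynomial vanishes at $\lambda_e$. The polynomials are real, so paired edges can be given the same direction. Since $p_v$ has at most $\delta_v$ roots, the orientation is valid.

If $\nu=0$, it follows that $\Psi$ has no zero in $\mathcal K$. By compactness this remains true for nearby coefficients, which proves the lemma in that case.

Now suppose that $(G,\delta)$ is tight. Every valid orientation then has in-degree exactly $\delta_v$ at $v$. Hence
$$p_v(x)=z_v\prod_{e\to v}(x-\lambda_e),\qquad z_v>0. \tag{B.7}$$
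Conversely, for any valid orientation, (B.7) defines real polynomials. For an edge $e$ with tail $u$, the number $\mu_up_u(\lambda_e)$ is non-real by (B.3). So (B.6) at the tail determines a unique $\theta_e\in[0,\pi]$, which lies in $(0,\pi)$, and determines $\xi_{ue}/z_u\ne0$. At the head $v$ it gives $\xi_{ve}=0$. The unit normalization then fixes each $z_v$. Different orientations give different polynomials, so $\Psi$ has exactly $\nu$ zeros in $\mathcal K$, all of them interior.

**Step 4: the zeros are nondegenerate.** In the tight case,
$$\dim\mathcal K=|E|+\sum_v(8-k_v+\delta_v)=8|V|,$$
which is the number of scalar equations. Work in the chart $z_v=1$, and let dots denote a vector in the kernel of the derivative at a zero. Its components for the complementary weights vanish, $\deg\dot p_v<\delta_v$, and
$$(\dot\xi_{ve}+\mathrm i\xi_{ve}\dot\theta_e)\exp(\mathrm i\theta_e)=\mu_v\dot p_v(\lambda_e). \tag{B.8}$$
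If $e$ points from $u$ to $v$, then $\xi_{ve}=0$. So $\mu_v\dot p_v(\lambda_e)$ is a real multiple of the nonzero number $\mu_up_u(\lambda_e)$. The same holds for the partner of $e$, if there is one. By $(*)$, $\dot p_v(\lambda_e)=0$.

Thus $\dot p_v$ has $\delta_v$ distinct roots and vanishes identically. Equation (B.8) now gives $\dot\xi=0$. At the tail of each edge it also gives $\dot\theta_e=0$. The derivative is therefore invertible.

By the implicit function theorem, each zero has a neighborhood that contains exactly one zero for all nearby coefficients. By compactness, no zero appears in the rest of $\mathcal K$. ∎

## C Linear RNN

Take the dimensions of Theorem 3.4. They give $b\ge8+|J_0|$ and $n\ge b+|J_0|+|J_1|+2|O|$. Among the hidden neurons choose disjoint sets $I$, $J_0$, $J_1$, $O$ and $O'$. Here $I$ is identified with the $b$ input coordinates, and $O'=\{o':o\in O\}$ is a copy of $O$. Let $I_8$ be the first eight elements of $I$, and fix an injection $\iota:J_0\to I\setminus I_8$. Index the rows of $D$ by $O\cup O'$.

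The allocation $\mathcal A(G,\delta)$ consists of the entries
$$W_{jk}\quad(j\in J_1\cup O,\ k\in I_8),\qquad W_{oj}\quad(o\in O,\ j\in N_o).$$
Its size is (B.2) plus $8|O|$, which equals $dm+\sum_v\delta_v-|E|$.

Given a pairing, we define a template. The rows of $X_1^\circ$ indexed by $I_8$ form the identity matrix, row $\iota(j)$ is $a_j$, and the other rows vanish. Put $X_2^\circ=0$. Row $o$ of $Y^\circ$ is $c_o$, and row $o'$ is zero. The set $S$ consists of the positions
$$B_{kk}\ (k\in I),\quad W_{j,\iota(j)}\ (j\in J_0),\quad W_{oj}\ (o\in O,\ j\in K_o),\quad W_{o'o}\ (o\in O),\quad D_{kk}\ (k\in O\cup O').$$

**Lemma C.1.** *Near any base instance, matches correspond bijectively to the solutions of a system (B.1). Its coefficients depend continuously on the instance and are base coefficients at the base instance.*

**Proof.** Put $U=BX_1$, $U'=BX_2$ and $Z=WU+U'$, so that the output is $DWZ$. A set subscript selects rows. Near the base instance, $U_{I_8}$ is invertible. Define
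$$R=U_{I_8}^{-1}Z_{I_8},\qquad H=Z-UR,$$
and let $h_j$ be row $j$ of $H$. Neither $R$ nor the rows $h_j$ with $j\notin J_1\cup O$ depend on the learnable weights. Also $H_{I_8}=0$.

Fix the weights $w_{oj}=W_{oj}$ for $j\in N_o$. Then for each $j\in J_1\cup O$, the row $h_j$ is an invertible affine function of the eight weights $W_{j,I_8}$. We may therefore use these rows and the $w_{oj}$ as unknowns. Since $WU=H+UR-U'$, the matching equation is
$$Y=D\big[WH+HR+(UR-U')R\big]. \tag{C.1}$$
As $H_{I_8}=0$, the weights in the columns $I_8$ drop out of $WH$. The other learnable weights enter only through $\phi_o=\sum_{j\in N_o}w_{oj}h_j$. Thus (C.1) is affine in $(\phi,H_O,H_{J_1})$, with coefficients that are continuous in the instance.

At the base instance, $R=0$, and $h_j$ is a nonzero multiple of $a_j$ for each $j\in J_0$. Equation (C.1) then reads
$$D_{oo}\Big(\phi_o+\sum_{j\in K_o}W_{oj}h_j\Big)=c_o,\qquad D_{o'o'}W_{o'o}h_o=0\qquad(o\in O).$$
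This is an invertible square system in $(\phi,H_O)$, and it remains invertible nearby. Solving it expresses $H_O$ uniquely in terms of $H_{J_1}$ and leaves equations $\phi_o=f_o(H_{J_1})$ with $f_o$ affine. These form a system (B.1), and the last display shows that it has base coefficients at the base instance. ∎

## D Linear feed-forward

Take the dimensions of Theorem 4.1, and first let $L=2$. Identify the outputs with $O$, and $J_0\cup J_1$ with a subset of the hidden layer. Choose $I_8$ and $\iota$ among the input coordinates as above. The allocation $\mathcal A(G,\delta)$ consists of
$$(W_1)_{jk}\quad(j\in J_1,\ k\in I_8),\qquad (W_2)_{oj}\quad(o\in O,\ j\in N_o),$$
and its size is (B.2).

In the template, $X^\circ$ is defined in the same way as $X_1^\circ$ above, and $Y^\circ$ has rows $c_o$. The set $S$ consists of $(W_1)_{j,\iota(j)}$ for $j\in J_0$ and $(W_2)_{oj}$ for $j\in K_o$. For $L>2$, place $L-2$ frozen $q\times q$ layers before these two, and add their diagonals to $S$.

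**Lemma D.1.** *The conclusion of Lemma C.1 holds for this allocation and template.*

**Proof.** Let $L=2$, and let $h_j$ be row $j$ of $W_1X$. Near a base instance, $X_{I_8}$ is invertible. So the rows $h_j$ with $j\in J_1$ can replace the learnable entries of $W_1$ as unknowns, while the other rows are constants. The matching equations are (B.1) with
$$f_o(h)=Y_o-\sum_{j\notin N_o}(W_2)_{oj}h_j .$$
At a base instance these are base coefficients.

For $L>2$, replace $X$ by the output of the added layers. At a base instance this only multiplies the rows of $X^\circ$ by nonzero scalars, so the same argument applies. ∎

## E Proofs of the main results

The arguments below apply to both architectures, so they also prove Theorem 4.1.

### E.1 Allocations from graphs

**Proof of Theorem 3.4.** Fix the pairing in question, and let $\nu$ be its number of valid orientations. In each of parts 1–3, Lemma B.1 and Lemma C.1 (or D.1) show that every base instance has a neighborhood whose instances have exactly $\nu$ matches. Parts 1, 2 and 3 now follow from Lemmas A.3, A.1 and A.2, respectively. For part 4, lowering $\delta_v$ by one only removes the learnable weight from one constant source to $v$. ∎

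### E.2 From circuits to graphs

A *formula* is a list of clauses $x+y+z=1$ in $\{0,1\}$-valued variables, with addition over the integers. A variable may be repeated within a clause. We include the following standard reduction because we need it to preserve the number of solutions.

**Lemma E.1.** *A circuit of AND and NOT gates can be converted in polynomial time into a formula with the same number of satisfying assignments.*

**Proof.** Use a variable for each wire, and one more variable $f$. The clause $x_{\rm out}+f+f=1$ forces $x_{\rm out}=1$ and $f=0$. For each wire $x$, add a variable $\bar x$ and the clause $x+\bar x+f=1$. Encode $z=\neg x$ by $z+x+f=1$. Encode $z=x\wedge y$, using three new variables, by
$$z+\alpha+\bar x=1,\qquad z+\beta+\bar y=1,\qquad \alpha+\beta+\tau=1 .$$
These clauses say that $\alpha=x-z$, $\beta=y-z$ and $\tau=1-\alpha-\beta$. They have a Boolean solution exactly when $z=xy$, and that solution is unique. ∎

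Given a formula $\varphi$ with $N$ clauses, construct a graph $G_\varphi$ as follows.

- Each clause $C$ has a vertex $C^+$ of capacity 1 and a vertex $C^-$ of capacity 2.
- Each occurrence $s$ of a variable has vertices $s^+$ and $s^-$ of capacity 2, joined by two paired edges.
- If the occurrence $s$ lies in the clause $C$, add the unpaired edges $s^+C^+$ and $s^-C^-$.
- Order the occurrences of each variable cyclically, and add an unpaired *link* between $s^+$ and $(s+1)^-$.

The graph is loopless and has maximum degree four. It has $15N$ edges and total capacity $15N$, so it is tight.

**Lemma E.2.** *The valid orientations of $G_\varphi$ correspond bijectively to the satisfying assignments of $\varphi$. For the empty pairing, a valid orientation always exists.*

**Proof.** Consider a valid orientation. If the pair at $s$ points to $s^+$, that vertex is full, so its link points to $(s+1)^-$. The next pair must then point to $(s+1)^+$. Hence either all pairs of a variable point to the plus side, or all point to the minus side. Give the variable the value 1 or 0 accordingly.

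An occurrence with value 1 must send an edge into $C^+$, and an occurrence with value 0 must send an edge into $C^-$. So each clause has at most one true and at most two false occurrences, and is therefore satisfied. This part of the argument does not use tightness.

By tightness, whichever of $s^+$ and $s^-$ does not receive the pair receives both of its other edges. So the assignment determines the orientation. Conversely, these rules turn every satisfying assignment into a valid orientation.

For the last claim, direct the two edges of each pair oppositely. The other edges form the paths $C^+,s^+,(s+1)^-,\tilde C^-$, where $C$ and $\tilde C$ contain $s$ and $s+1$. Viewed as single edges, these paths form a 3-regular bipartite multigraph on the clause vertices, which has a perfect matching by Hall's theorem. Direct the matching paths toward their plus ends and the other paths toward their minus ends. Every in-degree then equals the capacity. ∎

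### E.3 Hardness

**Proof of Theorem 3.1.** Convert the circuit into a formula $\varphi$ by Lemma E.1. Part 1 follows by applying Theorem 3.4 and Lemma E.2 to $G_\varphi$. The empty pairing gives non-minimality, and the pairing of the construction gives the other two claims.

For part 2, insert one extra occurrence $s$ into the cyclic order of each variable $x$. Attach $s^+$ and $s^-$ to two new leaves $x^+$ and $x^-$, in place of clause vertices, and give both leaves capacity 1. Call the result $(G',\delta)$. Each insertion adds five edges and six units of capacity, so $r-dm$ equals the number of variables.

If $\varphi$ is unsatisfiable, the first two paragraphs of the proof of Lemma E.2 show that $G'$ has no valid orientation. Hence $\mathcal A(G',\delta)$ is unreliable.

If $\varphi$ has a satisfying assignment $a$, lower the capacities of the leaves to
$$\delta'_{x^+}=a(x),\qquad \delta'_{x^-}=1-a(x).$$
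Then $(G',\delta')$ is tight, and the leaves force each variable $x$ to take the value $a(x)$. By the argument of Lemma E.2, there is exactly one valid orientation. So $\mathcal A(G',\delta')$ is maximal. It is contained in $\mathcal A(G',\delta)$, which is therefore maximal by Lemma A.1.

Finally, adding isolated vertices of capacity zero increases $dm$ without changing $r-dm$ or the orientations. Polynomially many of them ensure that $r-dm\le(dm)^\eta$. The statement about larger $n$ is part of Theorem 3.4. ∎

**Proof of Corollary 3.2.** NP-hardness is part 2 of Theorem 3.1.

Valiant and Vazirani (1986) give a randomized polynomial-time map on circuits with the following properties. Unsatisfiable circuits remain unsatisfiable. A satisfiable circuit with $\ell$ inputs is mapped, with probability $\Omega(1/\ell)$, to a circuit with exactly one satisfying assignment.

Suppose that a distinguishing algorithm exists, and amplify its success probability. Apply the Valiant–Vazirani map, then part 1 of Theorem 3.1, then the algorithm. Repeat $O(\ell)$ times, and accept if any run reports a maximal allocation. This decides satisfiability with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

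### E.4 Example with equal counts

**Proof of Corollary 3.5.** Consider the one-clause formulas $x+y+y=1$ and $x+x+x=1$. The first has one solution, and the second has none. By Theorem 3.4 and Lemma E.2, the first gives a maximal allocation, and the second gives an allocation with $0<MP<1$.

Both graphs have 15 edges. Both have six vertices with $(k_v,\delta_v)=(4,2)$, one with $(3,1)$ and one with $(3,2)$. Each neuron $e0$ is a source of exactly three outputs, whatever the endpoints of $e$ are. Hence these data determine all row and column counts of $\mathcal A(G,\delta)$, and the two allocations have the same counts. ∎
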